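# The Cost of Tie Training in Preference Optimization: Tight Bounds on the Number, Adaptivity, and Quality of Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Tie training adds equal-utility pairs to preference data in order to suppress spurious features. Moya, Semendinger, Lin and Thornley introduced it for Direct Preference Optimization (DPO). They asked how much mismatch ties can tolerate, how their number trades against their quality, and whether they can be constructed adaptively. We answer these questions up to absolute constants for log-linear policies, in a model where the learner requests ties in directions of its choice. With $m$ ties of mismatch $\tau$, requested in $r$ rounds, the normalized minimax deployment error is of order $1/(mr^2)+\tau^2$ for $2\le r\le m$, and of order $1/m+\tau$ for $r=1$. Thus $\Theta(\varepsilon^{-1/3})$ exact ties are necessary and sufficient for error $\varepsilon$, uniformly over the number of spurious features. The results concern the exact DPO loss, and the lower bounds hold for every randomized learner with unlimited preference data. Their main ingredient is a new bound for $n\times n$ linear systems with condition number $\kappa\lesssim n$: reaching a residual $\varepsilon\le1/\kappa$ takes either $\Omega(n)$ matrix-vector products or $\Omega(\kappa\log(1/\varepsilon))$ rounds.

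## 1 Introduction

A policy trained on pairwise preferences can come to rely on attributes, such as length or formatting, that predict the winner without affecting utility. Moya et al. (2026a) analyze this effect for log-linear DPO and show that further data from the training distribution need not remove it. Their remedy is to add *ties*, pairs whose responses differ only in spurious features.

Ties must be produced, so their cost matters. The explicit shrinkage factor of Moya et al. is for isotropic ties, which requires at least one tie per spurious dimension. Their analysis does not say whether that many are needed, or how well any method could do with fewer. They list mismatch, the trade-off between number and quality, and adaptive construction as open problems.

We treat the three problems together. The learner knows the training distribution but not the causal–spurious split, and it learns about the split by requesting ties. Our contributions are:

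*(i)* We determine the minimax deployment error as a function of the number of ties, the number of rounds and the mismatch, with no logarithmic gap (Theorem 4.1).

*(ii)* We prove that large batches of ties cannot replace rounds of interaction (Theorem 5.2). The proof rests on a round lower bound for linear systems that remains valid when a constant fraction of the matrix is revealed (Theorem 5.1).

*(iii)* We show that tie training attains the optimum for exact ties when it is run in a loop and followed by an explicit correction (Theorem 6.1). Two other procedures attain the optimum for near-ties and for a single round (Theorem 6.2).

## 2 Related Work

**Ties and invariant pairs.** The closest work is Selective Tie Learning (Moya et al., 2026b), which ranks a pool of ties by influence or by margin. Its optimality results are first order in the tie weight and concern a single selection step. Our loop also uses ties of largest margin, and it accounts for retraining between selections. Bai et al. (2025) analyze noisy invariant pairs whose clean parts span the spurious subspace. Their rate, of order $\sqrt{d/m}$ for $m\gtrsim d$, concerns passively collected pairs. Neither of these results bounds what an arbitrary adaptive learner can achieve.

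**Deflation and acceleration.** Our upper bounds adapt classical tools: deflation (Nicolaides, 1987), averaging of orthogonal residuals (see Zhou and Walker, 1994), and accelerated gradient descent. Balancing deflation against acceleration also produces the exponent $1/3$ in low-rank approximation (Bakshi et al., 2022) and in regression with bounded Hessian trace (Liu et al., 2023). In our problem the loss is known and the constraint is hidden.

**Matrix-vector lower bounds.** Dereziński et al. (2026) prove that linear systems require $\Omega(\kappa\log(1/\varepsilon))$ products, in dimension above $\kappa^6$. Shamir (2026) needs dimension quadratic in the number of products. Braverman et al. (2020) and Wu and Fang (2026) work in nearly linear dimension, but count products and not rounds. Dogariu (2026) gives a depth–width trade-off for Gaussian sampling, with width a sublinear power of the dimension. We need a round bound against linearly many products, and we know of no earlier one.

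We borrow two ingredients. Conditioning on the revealed part of a random matrix is used by Braverman et al. and, for Haar matrices, by Dereziński et al. Damped unitaries $I-\gamma U$ appear as hard instances in Harrow et al. (2009).

## 3 Preliminaries

### 3.1 Preference Learning Setup

**Data and loss.** A comparison consists of a feature difference $z\in\mathbb R^d$ and a label $y\in\{\pm1\}$. Let $\theta$ be the displacement of a log-linear policy from its reference, and let $\sigma$ be the logistic function. The DPO loss (Rafailov et al., 2023) under a distribution $Q$ is
$$L_Q(\theta)=-\mathbb E_Q\log\sigma(\beta y\,\theta^\top z).$$

**Causal and spurious features.** An unknown subspace $V$ contains the causal directions. Write $\Pi_c$ and $\Pi_s$ for the orthogonal projections onto $V$ and $V^\perp$.

**Assumption 3.1 (Bounded invariant preferences).** Under the training distribution $P$, we have $\|z\|\le1$ and $\Pr(y=1\mid z)=\sigma(\beta\theta^{\dagger\top}z)$, where $\theta^\dagger\in V$ and $\|\theta^\dagger\|\le B$.

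Let $\Sigma=\mathbb E_P[zz^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_i$, both taken to be zero for $i>d$. Since $\operatorname{tr}\Sigma\le1$, we have $\lambda_i\le1/i$. The distribution $P$ determines $\Sigma\theta^\dagger$, and the minimizers of $L_P$ are the solutions of $\Sigma\theta=\Sigma\theta^\dagger$. We write $\|x\|_\Sigma^2=x^\top\Sigma x$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Deployment.** A *spurious shift* $Q$ keeps the law of $\Pi_cz$ and the labeling rule, and changes $\Pi_sz$ arbitrarily subject to $\|\Pi_sz\|\le1$. The parameter $\theta^\dagger$ minimizes every such $L_Q$. The worst-case deployment suboptimality is therefore
$$\mathrm{Err}(\theta)=\sup_Q\,\big[L_Q(\theta)-L_Q(\theta^\dagger)\big].$$

### 3.2 Requesting Ties

**Definition 3.2 (Tie oracle).** Given $x$ with $\|x\|\le1$, an oracle with mismatch $\tau$ returns a feature difference $\delta$ with $\|\delta-\Pi_sx\|\le\tau$. The error may be adversarial.

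The utility gap of the returned pair is at most $\tau B$. For $\tau=0$, the oracle covers three constructions:

- A uniformly random direction $x$ gives an isotropic tie.
- A training difference $x=z$ gives the pair with the same style contrast and no content contrast.
- A model direction $x=\theta/\|\theta\|$ gives, up to scale, the tie on which $\theta$ has the largest margin.

A learner knows $P,\beta,B,\tau$. It makes at most $m$ requests in at most $r$ rounds and outputs any $\hat\theta\in\mathbb R^d$. The requests of a round, including their number, may depend on earlier answers and on private randomness. Define
$$\mathcal E(m,r,\tau)=\inf_{\text{learner}}\ \sup_{d,\,V,\,\theta^\dagger,\,P,\,\text{oracle}}\ \mathbb E\,\mathrm{Err}(\hat\theta).$$

### 3.3 A Quadratic Proxy

Deployment error comes from contaminated causal weights and from nonzero spurious weights. We measure both by
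$$D(\theta)=\|\Pi_c\theta-\theta^\dagger\|_\Sigma^2+\|\Pi_s\theta\|^2 .$$

**Lemma 3.3 (Loss and proxy).** Every $\theta$ satisfies $\mathrm{Err}(\theta)\le\beta^2D(\theta)/4$. If $\beta B\le1$ and $z$ is uniform on $k$ points, then also
$$\mathrm{Err}(\theta)\ge\frac{\beta^2}{20}\min\Big\{D(\theta),\frac{B^2}{2k}\Big\}.$$

The proof is in Appendix A.

## 4 The Minimax Cost of Ties

**Theorem 4.1 (Number, adaptivity, and quality).** Let $1\le r\le m$, $\tau\in[0,1]$ and $\beta B\le1$. Then
$$\mathcal E(m,r,\tau)\asymp\beta^2B^2\cdot\begin{cases}\dfrac1m+\tau,&r=1,\\[2ex]\dfrac1{mr^2}+\tau^2,&r\ge2.\end{cases}$$
The upper bounds hold for all values of $\beta B$.

The theorem combines Theorems 5.2 and 6.2. The range $\beta B\le1$ contains the uniformly local regime $\beta B\ll1$ of Moya et al. (2026a).

**Interpretation.** For a small target error $\varepsilon\beta^2B^2$, the requirements are as follows, up to constants.

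| Rounds allowed | Ties needed | Largest tolerable mismatch |
|---|---|---|
| one | $1/\varepsilon$ | $\varepsilon$ |
| $r\ge2$ | $\max\{1/(\varepsilon r^2),\ \varepsilon^{-1/3}\}$ | $\sqrt\varepsilon$ |
| unlimited | $\varepsilon^{-1/3}$ | $\sqrt\varepsilon$ |

No number of ties compensates for adversarial mismatch. A second round improves the tolerable mismatch quadratically, and later rounds reduce the number of ties.

## 5 Limits on Every Learner

We first prove that the rates in Theorem 4.1 cannot be improved. Spreading the training distribution over $n$ directions makes the split harder to learn, but it scales $\Sigma$ by $1/n$. A tight bound therefore needs an instance with $n=O(m)$, in which the learner sees a constant fraction of the hidden structure.

### 5.1 A Hidden Rotation

We take the causal subspace to be the graph $\{(x,Ux)\}$ of a random unitary $U$. A tie then reveals one product with $U$ and one with $U^*$. Fitting the training data inside this subspace amounts to solving $(I-\gamma U)x=b$. Throughout, $C_0=10^6$; we do not optimize constants.

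**Theorem 5.1 (Rounds against linearly many products).** Let $C_0\le T\le n$ and $\gamma=\sqrt{1-1/T}$. Let $b\in\mathbb C^n$ be a unit vector and let $U$ be a Haar unitary. Suppose a randomized algorithm computes at most $n/C_0$ products with $U$ or $U^*$, in at most $r\le n/C_0$ rounds. With probability at least $2/5$, its output $\hat x$ satisfies
$$\|(I-\gamma U)\hat x-b\|^2\ge\frac1{2T}\,e^{-C_0r/T}.$$

*Proof sketch.* We follow the component of the posterior mean of the solution on which $U$ is still unknown. An energy identity gives the exact change in its squared norm after a batch. The expected relative loss is controlled by the trace of a positive matrix martingale. It is $O(1/T)$, however large the batch is. The surviving component forces a residual. Appendix B gives the full proof. ∎

**Interpretation.** The condition number of $I-\gamma U$ is at most $4T$. To reach residual $\varepsilon\le1/T$ with probability $2/3$, an algorithm needs more than $n/C_0$ products or at least $(T/C_0)\log(1/(2\varepsilon))$ rounds. Both thresholds are tight up to constants. One round of $n$ products reveals $U$, and the Neumann series needs $O(T\log(1/\varepsilon))$ rounds of one product each.

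### 5.2 Main Lower Bound

**Theorem 5.2 (Unavoidable deployment error).** Under the conditions of Theorem 4.1:

**(i) Budget.** $\mathcal E(m,r,\tau)\gtrsim\beta^2B^2/(mr^2)$, already with exact ties in dimension $O(m)$.

**(ii) Mismatch.** $\mathcal E(m,r,\tau)\gtrsim\beta^2B^2\tau^2$.

**(iii) Mismatch in one round.** $\mathcal E(m,1,\tau)\gtrsim\beta^2B^2\tau$.

The proof is in Appendix C. Part (i) follows from Theorem 5.1. In part (iii), the oracle's errors hide a rotation of the causal direction by an angle of order $\sqrt\tau$. Detecting it requires a request aligned with that direction, which the learner finds only after the first round.

## 6 Adaptive Tie Training Attains the Limit

Section 5 applies to arbitrary learners. We now show that retraining with the ordinary DPO loss, followed by one correction, matches it.

### 6.1 Tie Construction and Training

Suppose ties are exact. Fix any mixing weight $\alpha\in(0,1)$ and an integer $1\le N<m$. *Tie training* returns the minimum-norm minimizer of $\alpha L_P+(1-\alpha)L_{\rm tie}$. Here $L_{\rm tie}$ is the DPO loss on the collected ties, with both labels weighted equally.

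1. In the first round, request ties for $v_1,\dots,v_{m-N}$.
2. For $t=1,\dots,N$, run tie training to obtain $\theta_t$. Request the tie in direction $\theta_t$, which reveals $s_t=\Pi_s\theta_t$, and add it to the collection.
3. Output $\hat\theta=\frac1N\sum_t(\theta_t-s_t)$.

### 6.2 Main Result

**Theorem 6.1 (Iterated tie training).** This procedure uses $m$ ties and $N+1$ rounds, and
$$\mathrm{Err}(\hat\theta)\le\frac{\beta^2B^2}{4(m-N+1)N^2}.$$

*Proof.* The parameter $\theta^\dagger$ minimizes both terms of the mixed loss. The minimizers are therefore the $\theta$ that satisfy $\Sigma\theta=\Sigma\theta^\dagger$ and are orthogonal to all collected ties. Hence $\theta_t$ is the projection of $\theta^\dagger$ onto the sum of $\operatorname{range}\Sigma$ and the span of those ties. Define $\theta_{N+1}$ in the same way. The subspaces increase with $t$, so $\sum_t\|\theta_{t+1}-\theta_t\|^2\le B^2$.

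Since $\theta_{t+1}\perp s_t$, we have $\|s_t\|^2=s_t^\top(\theta_t-\theta_{t+1})$. It follows that $\sum_t\|s_t\|^2\le B^2$.

Every earlier tie $\delta$ lies in $V^\perp$, so $\delta^\top s_t=\delta^\top\theta_t=0$. Thus the $s_t$ are orthogonal to each other and to $v_1,\dots,v_{m-N}$. Their mean $\bar s$ satisfies $\|\bar s\|^2\le B^2/N^2$.

Finally, $\hat\theta\in V$ and $\Sigma(\hat\theta-\theta^\dagger)=-\Sigma\bar s$. Hence
$$D(\hat\theta)=\|\bar s\|_\Sigma^2\le\lambda_{m-N+1}B^2/N^2,$$
and Lemma 3.3 applies. ∎

**Interpretation.** The first round handles the directions of large training variance, which gives the factor $1/m$. Retraining then makes successive spurious components orthogonal, which gives the factor $1/N^2$. The choice $N=\lfloor r/2\rfloor$ is optimal for every $2\le r\le m$.

Near-ties destroy this orthogonality. Appendix D gives procedures whose errors do not accumulate across requests.

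**Theorem 6.2 (Near-ties).** For all $\beta,B>0$ and $\tau\in[0,1]$, deterministic learners achieve:

**(i)** $\mathrm{Err}(\hat\theta)\lesssim\beta^2B^2\big(1/(mr^2)+\tau^2\big)$ when $2\le r\le m$;

**(ii)** $\mathrm{Err}(\hat\theta)\lesssim\beta^2B^2(1/m+\tau)$ when $r=1$.

### 6.3 Other Annotators and Finite Data

Under Assumption 3.1, population DPO retains spurious weights only if $\Sigma$ is singular. Moya et al. (2026a) assume $\Sigma\succ0$ and allow other annotators. The budget law for exact ties is the same in that setting.

**Proposition 6.3 (Arbitrary invariant annotators).** Assume only that $\|z\|\le1$ and that the law of $y$ given $z$ depends on $\Pi_cz$ alone. Measure error against the best causal policy, by
$$\sup_QL_Q(\theta)-\min\{L_P(\theta'):\theta'\in V,\ \|\theta'\|\le B\}.$$
For exact ties, $2\le r\le m$ and $\beta B\le1$, the minimax error is $\asymp\beta^2B^2/(mr^2)$. This remains true when $\Sigma\succ0$ is required.

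**Corollary 6.4 (Finite data).** Let Assumption 3.1 hold, with $\beta B\le1$ and $2\le r\le m$. Given $n_0$ independent comparisons in place of $P$, a learner achieves, with probability at least $1-p$,
$$\mathrm{Err}(\hat\theta)\lesssim\beta^2B^2\Big(\frac1{mr^2}+\tau^2\Big)+\beta B\sqrt{\frac{\log(2/p)}{n_0}} .$$

In particular, $O(n_0^{1/6})$ exact ties bring the error under every spurious shift down to $O(n_0^{-1/2})$. Both results are proved in Appendix E.

## 7 Discussion

**On the oracle.** We assume that a tie can be produced in any requested direction. This strengthens the lower bounds, but it makes the upper bounds an idealization of editing or red-teaming real responses. The lower bounds do not cover a teacher who knows $\theta^\dagger$ and chooses ties in order to communicate it. Mismatch is adversarial here, and independent zero-mean errors may allow better rates.

**On the other assumptions.** The policy is log-linear, and the hard instances grow in dimension with the budget. A particular distribution with rapidly decaying spectrum can be easier. We do not determine the dependence of the minimax error on $\beta B$ when $\beta B$ is large.

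## 8 Conclusion

The number of ties needed for robustness does not have to grow with the number of spurious features. It is $\Theta(1/\varepsilon)$ without interaction and $\Theta(\varepsilon^{-1/3})$ with unlimited interaction. Theorem 4.1 gives every intermediate case, together with the tolerable mismatch. Within this model, no other loss, mixing weight or request rule improves these rates by more than a constant factor.

## References

- Bai, R., Currie, E., Ji, Y., Kim, M., Zhou, Z., Inouye, D. I. (2025). GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, revised version.
- Bakshi, A., Clarkson, K. L., Woodruff, D. P. (2022). Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC.
- Beck, A., Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2.
- Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. (2020). The gradient complexity of linear regression. COLT.
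- Dereziński, M., Epperly, E. N., Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. COLT; arXiv:2602.04842.
- Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- Harrow, A. W., Hassidim, A., Lloyd, S. (2009). Quantum algorithm for linear systems of equations. Phys. Rev. Lett. 103.
- Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint.
- Moya, C., Semendinger, A., Lin, G., Thornley, E. (2026a). Spurious correlation learning in preference optimization: Mechanisms, consequences, and mitigation via tie training. ICML; arXiv:2605.11134.
- Moya, C., Matlia, P., Thornley, E., Lin, G. (2026b). Selective tie learning: Mitigating spurious correlations in preference optimization. arXiv:2610.35787.
- Nicolaides, R. A. (1987). Deflation of conjugate gradients with applications to boundary value problems. SIAM J. Numer. Anal. 24.
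- Rafailov, R., et al. (2023). Direct preference optimization: Your language model is secretly a reward model. NeurIPS.
- Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- Wu, W., Fang, C. (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- Zhou, L., Walker, H. F. (1994). Residual smoothing techniques for iterative methods. SIAM J. Sci. Comput. 15.

## A Proof of the Quadratic Proxy (Lemma 3.3)

For a shift $Q$, put $g=(\theta-\theta^\dagger)^\top z$ and $h(t)=L_Q(\theta^\dagger+t(\theta-\theta^\dagger))-L_Q(\theta^\dagger)$. Then
$$h(0)=h'(0)=0,\qquad h''(t)=\beta^2\,\mathbb E_Q\big[\sigma'(\beta\theta^{\dagger\top}z+\beta tg)\,g^2\big].$$

**Upper bound.** We have $g=(\Pi_c\theta-\theta^\dagger)^\top\Pi_cz+(\Pi_s\theta)^\top\Pi_sz$, so $\mathbb E_Qg^2\le2D(\theta)$. The claim follows from $\sigma'\le1/4$.

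**Lower bound.** Let $Q$ replace $\Pi_sz$ by an independent random sign times $\Pi_s\theta/\|\Pi_s\theta\|$, or by zero if $\Pi_s\theta=0$. Then $\mathbb E_Qg^2=D(\theta)$, and this is an average over $2k$ equally likely outcomes.

Choose $t_0\in[0,1]$ with $t_0^2D(\theta)=\min\{D(\theta),B^2/(2k)\}$. Then $|t_0g|\le B$, so all logits lie in $[-2,2]$ for $0\le t\le t_0$. On that interval $\sigma'\ge1/10$. Hence $h(1)\ge h(t_0)\ge\beta^2t_0^2D(\theta)/20$. ∎

## B Full Proof of the Round Lower Bound (Theorem 5.1)

We use the Poincaré inequality on the unitary group $\mathrm U(N)$, with Haar measure and the Frobenius metric. Every real Lipschitz function $h$ satisfies
$$\operatorname{Var}h\le N^{-1}\,\mathbb E\|\nabla h\|^2.\tag{1}$$
To see the constant, recall that the Laplacian has eigenvalues $\sum_ia_i^2+\sum_{i<l}(a_i-a_l)$, indexed by integers $a_1\ge\dots\ge a_N$. The smallest nonzero value is $N$.

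**Step 1 (What the algorithm knows).** Fix the algorithm's private randomness. Split each round into a batch of products with $U$ and a batch with $U^*$. This gives $k=2r$ batches, some possibly empty.

After $t$ batches, the history $\mathcal F_t$ determines $U$ on a subspace $X_t$, with image $Y_t$. By invariance of Haar measure and induction on $t$, the restriction of $U$ to $X_t^\perp$ is conditionally a uniform isometry onto $Y_t^\perp$. These two spaces have dimension $N\ge n/2$.

Write $P_X$ for the projection onto $X$, and set
$$O_t=UP_{X_t},\qquad G_t=(I-\gamma O_t)^{-1}.$$
Multiplying $U-O_t$ by a phase preserves its conditional law. Averaging the Neumann series over this phase gives $G_t=\mathbb E[(I-\gamma U)^{-1}\mid\mathcal F_t]$. Since $O_tO_t^*=P_{Y_t}$,
$$H_t:=G_t+G_t^*-I=G_t(I-\gamma^2P_{Y_t})G_t^*\succeq G_tP_{Y_t^\perp}G_t^*.\tag{2}$$
Thus $\operatorname{tr}H_t$ is a nonnegative martingale with initial value $n$.

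**Step 2 (Energy identity).** Define two maps on $Y_t^\perp$ by
$$S=\gamma P_{X_t^\perp}G_t,\qquad\Lambda=T^{-1/2}G_t.$$
For $u\in Y_t^\perp$, the vector $g=G_tu$ satisfies $g=u+\gamma O_tg$, and the two summands are orthogonal. Therefore $\|g\|^2=\|u\|^2+\gamma^2(\|g\|^2-\|P_{X_t^\perp}g\|^2)$, which is the same as
$$\|Su\|^2+\|\Lambda u\|^2=\|u\|^2.\tag{3}$$
Together with $\|Su\|^2\le(T-1)\|\Lambda u\|^2$, this gives $\|S\|\le\gamma$. By (2), we also have $\|\Lambda\|_F^2\le\operatorname{tr}H_t/T$.

Put
$$x_t=G_tb,\qquad f_t=P_{X_t^\perp}x_t,\qquad\Delta=O_{t+1}-O_t,\qquad w=\Delta x_{t+1}\in Y_t^\perp.$$
Note that $f_0=b$. From $(I-\gamma O_t)x_{t+1}=b+\gamma w$ we obtain $P_{X_t^\perp}x_{t+1}=f_t+Sw$. Since $\Delta$ vanishes on $X_t$,
$$w=\Delta(f_t+Sw).\tag{4}$$
The component of $x_{t+1}$ in $X_{t+1}\cap X_t^\perp$ has norm $\|w\|$. Using (3),
$$\|f_{t+1}\|^2=\|f_t+Sw\|^2-\|w\|^2=\|f_t\|^2+2\operatorname{Re}(f_t^*Sw)-\|\Lambda w\|^2.\tag{5}$$

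**Step 3 (One batch).** Condition on $\mathcal F_t$. We claim that
$$\mathbb Ew=0,\qquad\operatorname{Var}h(w)\le\frac{74\|f_t\|^2}{n}\quad\text{for every real 1-Lipschitz }h.\tag{6}$$

Let the batch add $j\le n/C_0$ dimensions. The case $j=0$ is trivial. Write $\Delta=F_2F_1^*$, where $F_1$ and $F_2$ are orthonormal $j$-frames in $X_t^\perp$ and $Y_t^\perp$. One frame is chosen by the algorithm and is now fixed. The other is uniformly random. With $K=F_1^*SF_2$, equation (4) gives
$$w=\sum_{l\ge0}(\Delta S)^l\Delta f_t=F_2(I-K)^{-1}F_1^*f_t.$$
The law of $\Delta$ is invariant under phases, so $\mathbb Ew=0$.

For fixed unit vectors $p,q\in\mathbb C^j$, the number $p^*Kq$ is the inner product of a uniform unit vector in $\mathbb C^N$ with a fixed vector of norm at most one. Hence $\Pr(|p^*Kq|>1/4)\le(15/16)^{N-1}$. The unit sphere of $\mathbb C^j$ has a $1/4$-net of size at most $9^{2j}$, and $\|K\|$ is at most twice the maximum of $|p^*Kq|$ over pairs from the net. Thus
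$$\Pr(\|K\|>1/2)\le9^{4j}(15/16)^{N-1}\le e^{-n/50}.$$

Let $\rho=\|(I-K)^{-1}\|$. Outside this event $\rho\le2$, and always $\rho\le1/(1-\gamma)\le2n$. By the product rule, the derivative of $w$ with respect to either frame has norm at most $(\rho+\rho^2)\|f_t\|$. Since $n\ge C_0$,
$$\mathbb E(\rho+\rho^2)^2\le36+(2n+4n^2)^2e^{-n/50}\le37.$$
Realize the random frame as the first $j$ columns of a Haar element of $\mathrm U(N)$. Inequality (1) now proves (6).

Applying (6) to real and imaginary parts gives $\mathbb E|u^*w|^2\le148\|u\|^2\|f_t\|^2/n$ for every fixed $u$. Summing over the rows of $\Lambda$,
$$\mathbb E\|\Lambda w\|^2\le\frac{148\operatorname{tr}H_t}{nT}\,\|f_t\|^2.\tag{7}$$
Neither (6) nor (7) depends on the batch size $j$.

**Step 4 (All batches).** Define
$$\mu_t=\frac{2\operatorname{Re}(f_t^*Sw)}{\|f_t\|^2},\qquad\nu_t=\frac{\|\Lambda w\|^2}{\|f_t\|^2},$$
and set both to zero if $f_t=0$ or $\operatorname{tr}H_t>20n$. Conditionally on $\mathcal F_t$, (6) and (7) give
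$$\mathbb E\mu_t=0,\qquad\mathbb E\mu_t^2\le\frac{296}n,\qquad\mathbb E\nu_t\le\frac{2960}T,\qquad\operatorname{Var}\sqrt{\nu_t}\le\frac{74}n.$$
In particular $\mathbb E\sqrt{\nu_t}\le1/4$, so Chebyshev's inequality gives $\Pr(\nu_t>1/4)\le1184/n$.

Each of the following events fails with probability at most $1/20$:

- $\max_t\operatorname{tr}H_t\le20n$, by Doob's maximal inequality.
- $\sum_t\nu_t\le59200\,k/T$, by Markov's inequality.
- $|\sum_t\mu_t|\le\frac14$, $\sum_t\mu_t^2\le\frac1{16}$ and $\max_t\nu_t\le\frac14$ all hold. The $\mu_t$ are martingale differences, so the failure probability is at most $(2\cdot16\cdot296+1184)k/n<1/20$.

Suppose all three events hold. By (5) and induction, $f_t\ne0$ and $\|f_{t+1}\|^2/\|f_t\|^2=1+\mu_t-\nu_t\ge1/2$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$,
$$\log\|f_k\|^2\ge\sum_t\Big(\mu_t-2\mu_t^2-\frac32\nu_t\Big)\ge-\frac38-\frac{C_0r}T.$$
Hence, with probability at least $17/20$,
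$$\gamma^2\|f_k\|^2\ge\tfrac12e^{-C_0r/T}.\tag{8}$$

**Step 5 (The residual).** The vectors $a=(I-\gamma O_k)\hat x-b$ and $u=P_{X_k^\perp}\hat x$ are determined by $\mathcal F_k$. The residual equals $a-\gamma Uu$, and $Uu$ is conditionally symmetric. With conditional probability at least $1/2$, the squared residual is therefore at least $\|a\|^2+\gamma^2\|u\|^2$.

Since $\hat x=x_k+G_ka$, we have $f_k=u-P_{X_k^\perp}G_ka$. Identity (3), applied to $O_k^*$ with $X_k$ and $Y_k$ exchanged, gives $\|P_{X_k^\perp}G_k\|\le\sqrt T$. By Cauchy–Schwarz and $1+\gamma^2T=T$,
$$\gamma^2\|f_k\|^2\le\big(\gamma\|u\|+\gamma\sqrt T\|a\|\big)^2\le T\big(\gamma^2\|u\|^2+\|a\|^2\big).$$
Combining this with (8) proves the bound with probability at least $17/40>2/5$. ∎

## C Proof of the Deployment Lower Bounds (Theorem 5.2)

### C.1 Proof of Part (i)

**Step 1 (The instance).** Set $n=2C_0m$, $T=C_0r$, $\gamma=\sqrt{1-1/T}$ and $c=B/\sqrt{20T}$. Identify $\mathbb R^{4n}$ with $\mathbb C^n\oplus\mathbb C^n$, using the real part of the Hermitian inner product. Let $e_1,\dots,e_{2n}$ be a real orthonormal basis of $\mathbb C^n$, and let $b=e_1$. For a Haar unitary $U$, define
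$$V=\{(x,Ux):x\in\mathbb C^n\},\qquad x^\dagger=(I-\gamma U)^{-1}b,\qquad\theta^\dagger=c\,(x^\dagger,Ux^\dagger).$$
Let $z$ be uniform on the points $z_i=(e_i,-\gamma e_i)/\sqrt2$, which have norm at most one. Their utility gaps $\theta^{\dagger\top}z_i=c\operatorname{Re}(e_i^*b)/\sqrt2$ do not depend on $U$. Thus $P$ reveals nothing about $U$.

By phase invariance, $\mathbb E\|x^\dagger\|^2=\sum_{l\ge0}\gamma^{2l}=T$. Markov's inequality gives $\|\theta^\dagger\|\le B$ with probability at least $9/10$.

**Step 2 (Simulating ties).** Exact answers are admissible for every $\tau$, and
$$\Pi_s(p,q)=\tfrac12\big(p-U^*q,\ q-Up\big).$$
The learner can therefore be simulated with $2m=n/C_0$ products in $r$ rounds. Write its output as $\hat\theta=(p,q)$ and put $\hat x=p/c$. By Theorem 5.1, with probability at least $2/5-1/10=3/10$, the instance satisfies Assumption 3.1 and
$$\|(I-\gamma U)\hat x-b\|^2\ge\frac1{2eT}.$$

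**Step 3 (From residual to error).** Direct computation gives
$$\|p-\gamma q-cb\|=2\sqrt n\,\|\hat\theta-\theta^\dagger\|_\Sigma,\qquad\|q-Up\|=\sqrt2\,\|\Pi_s\hat\theta\|.$$
Since $\Sigma\preceq I$, we have $\|\hat\theta-\theta^\dagger\|_\Sigma^2\le2D(\hat\theta)$. By the triangle inequality,
$$c\,\|(I-\gamma U)\hat x-b\|\le(2\sqrt{2n}+\sqrt2)\sqrt{D(\hat\theta)}\le3\sqrt{nD(\hat\theta)}.$$
On the event of Step 2, this gives $D(\hat\theta)\ge B^2/(1000nT^2)$. Apply Lemma 3.3 with $k=2n$ and average over $U$. Some valid instance has expected error $\gtrsim\beta^2B^2/(nT^2)\asymp\beta^2B^2/(mr^2)$. ∎

### C.2 Proof of Parts (ii) and (iii)

**Step 1 (Two nearby instances).** Assume $\tau>0$. Take orthonormal vectors $e_1,h,u$, and parameters $\eta\le1$ and $\varphi\in(0,\pi/6]$ with $\omega:=\sin\varphi\le\eta$. Set
$$a=\eta e_1+\sqrt{1-\eta^2}\,h,\qquad a_\pm=\cos\varphi\,a\pm\omega u.$$
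The two instances have $z=e_1$, $V_\pm=\operatorname{span}(a_\pm)$ and $\theta_\pm^\dagger=Ba_\pm$. They share a training distribution that does not depend on $h$ or $u$. Their proxies are
$$D_\pm(\theta)=\eta^2\cos^2\varphi\,(a_\pm^\top\theta-B)^2+\operatorname{dist}(\theta,V_\pm)^2.$$

Suppose $D_+(\theta)<\omega^2B^2/9$. Then $a_+^\top\theta>B-B/(3\cos\varphi)$ and $\operatorname{dist}(\theta,V_+)<\omega B/3$. Hence
$$\operatorname{dist}(\theta,V_-)\ge(a_+^\top\theta)\sin2\varphi-\frac{\omega B}3\ge(2\cos\varphi-1)\,\omega B>\frac{\omega B}3.$$
Thus every $\theta$ has $\max_\pm D_\pm(\theta)\ge\omega^2B^2/9$.

**Step 2 (A common oracle).** In either instance, answer a request $x$ with $(I-aa^\top)x$ whenever this is admissible, and answer exactly otherwise. The matrix $a_\pm a_\pm^\top-aa^\top$ has norm $\omega$ and is supported on $\operatorname{span}(a,u)$. The common answer is therefore admissible in both instances if
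$$\omega\,\|P_{\operatorname{span}(a,u)}x\|\le\tau.\tag{9}$$

For part (ii), take $\eta=1$ and $\omega=\tau/2$. Then (9) always holds.

For part (iii), take $\eta=\omega=\sqrt\tau/2$, and draw $(h,u)$ as a uniform orthonormal pair in $e_1^\perp\subset\mathbb R^d$. The requests of a one-round learner are independent of $(h,u)$. Take $d\ge1+4m/\eta^2$. By Markov's inequality, with probability at least $1/2$ every request satisfies $|h^\top x|\le\eta$ and $|u^\top x|\le\eta$. The left side of (9) is then at most $3\eta^2\le\tau$.

In both parts, with probability at least $1/2$, the learner returns the same output on the two instances. Step 1 and Lemma 3.3 with $k=1$ give expected error $\gtrsim\beta^2B^2\omega^2$ on some instance. ∎

## D Proof of the Near-Tie Upper Bounds (Theorem 6.2)

We use the following guarantee for accelerated projected gradient descent (Beck and Teboulle, 2009, Theorem 4.4). Let $\psi$ be convex with $M$-Lipschitz gradient, and let $\theta^*$ minimize it over a closed convex set $\mathcal C$. After $N\ge1$ steps, each using one gradient and one projection, the iterate $\theta_N\in\mathcal C$ satisfies
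$$\psi(\theta_N)-\psi(\theta^*)\le\frac{2M\|\theta_0-\theta^*\|^2}{(N+1)^2}.\tag{10}$$

### D.1 Proof of Part (i)

Put $j=\lfloor m/2\rfloor$ and $N=\lfloor(r-2)/4\rfloor$, so that $N+1\ge r/8$. The procedure uses at most $j+2N+1\le m$ requests and $2N+2\le r$ rounds.

**Step 1 (First round).** Request $v_1,\dots,v_j$, and call the answers $\delta_i$. The convex set
$$\mathcal C=\{\theta:\ \|\theta\|\le B,\ \Sigma\theta=\Sigma\theta^\dagger,\ |\delta_i^\top\theta|\le\tau B\text{ for }i\le j\}$$
is known to the learner and contains $\theta^\dagger$.

**Step 2 (Making the answers consistent).** We turn the next $2N$ requests into exact products with one symmetric matrix $A$ close to $\Pi_s$. Maintain orthonormal vectors $q_1,\dots,q_k$ and their images $Aq_i$, starting with $k=0$. To multiply a vector outside their span, let $q_{k+1}$ be its normalized new component. Request $q_{k+1}$, receive $\delta'_{k+1}$, and set
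$$Aq_{k+1}=\Big(I-\sum_{i\le k}q_iq_i^\top\Big)\delta'_{k+1}+\sum_{i\le k}\big(q_{k+1}^\top Aq_i\big)q_i.$$

At the end of the run, extend the $q_i$ to an orthonormal basis. In this basis, let $E$ be the symmetric matrix with $E_{li}=q_l^\top(\delta_i'-\Pi_sq_i)$ for each requested index $i$ and each $l\ge i$. Set $E$ to zero on the block of unrequested indices.

By induction, all computed products agree with $A=\Pi_s+E$. Moreover $\|E\|_F^2\le2\cdot2N\tau^2$, so $\|E\|\le\xi:=2\tau\sqrt N$.

**Step 3 (Acceleration).** Starting anywhere in $\mathcal C$, take $N$ accelerated steps on $\psi(\theta)=\|A\theta\|^2$, with $M=2(1+\xi)^2$. Each gradient needs two products. Since $\|A\theta^\dagger\|\le\xi B$, inequality (10) gives
$$\|A\theta_N\|\le\xi B+\frac{4(1+\xi)B}{N+1}.$$
This also holds trivially for $N=0$. Hence $s=\Pi_s\theta_N$ satisfies
$$\|s\|\le6\xi B+\frac{4B}{N+1}\le12\tau\sqrt m\,B+\frac{32B}r.$$
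For $i\le j$, we also have $|v_i^\top s|=|(\Pi_sv_i)^\top\theta_N|\le2\tau B$. Using $\operatorname{tr}\Sigma\le1$ and $\lambda_{j+1}\le2/m$,
$$\|s\|_\Sigma^2\le4\tau^2B^2+\frac2m\|s\|^2\lesssim B^2\Big(\tau^2+\frac1{mr^2}\Big).\tag{11}$$

**Step 4 (Last round).** Request $\theta_N/B$, receive $\delta$, and output $\hat\theta=\theta_N-B\delta$. Then $\hat\theta=\theta_N-s+e$ with $\|e\|\le\tau B$. Therefore
$$\|\Pi_s\hat\theta\|\le\tau B,\qquad\|\Pi_c\hat\theta-\theta^\dagger\|_\Sigma\le\|\theta_N-\theta^\dagger\|_\Sigma+\|s\|_\Sigma+\tau B.\tag{12}$$
The term $\|\theta_N-\theta^\dagger\|_\Sigma$ vanishes because $\theta_N\in\mathcal C$. Inequality (11) and Lemma 3.3 finish the proof. ∎

### D.2 Proof of Part (ii)

Request $v_1,\dots,v_m$, with answers $\delta_i$. Let $X$ have rows $\sqrt{\lambda_i}(\Pi_cv_i)^\top$, and let $\tilde X$ have rows $\sqrt{\lambda_i}(v_i-\delta_i)^\top$. Then $\|\tilde X-X\|\le\tau$. The vector $g=X\theta^\dagger$ is known, since its entries are $\sqrt{\lambda_i}\,v_i^\top\theta^\dagger$. With $\rho=\tau+1/m$, output
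$$\hat\theta=\tilde X^\top a,\qquad a=(\tilde X\tilde X^\top+\rho I)^{-1}g.$$

Write $g=\tilde X\theta^\dagger+(X-\tilde X)\theta^\dagger$. The singular value decomposition of $\tilde X$, together with $\tau\le\sqrt\rho$, gives
$$\|a\|\le\frac B{2\sqrt\rho}+\frac{\tau B}\rho\le\frac{3B}{2\sqrt\rho},\qquad\|\hat\theta\|\le B+\frac{\tau B}{2\sqrt\rho}\le\frac{3B}2.$$
Since $\Pi_sX^\top=0$ and $\tau\le\rho$, we have $\|\Pi_s\hat\theta\|\le\tau\|a\|\le\frac32B\sqrt\rho$. Since $\tilde X\hat\theta-g=-\rho a$,
$$\|X(\hat\theta-\theta^\dagger)\|\le\rho\|a\|+\tau\|\hat\theta\|\le3B\sqrt\rho.$$
The eigendirections beyond $m$ contribute at most $\lambda_{m+1}(5B/2)^2$ to $\|\Pi_c\hat\theta-\theta^\dagger\|_\Sigma^2$. Thus $D(\hat\theta)\le18\rho B^2$, and Lemma 3.3 applies. ∎

## E Proofs of the Extensions

### E.1 Proof of Proposition 6.3

**Upper bound.** Request $v_1,\dots,v_j$ with $j=\lceil m/2\rceil$. This reveals $W=\operatorname{span}\{\Pi_cv_i:i\le j\}$. Every vector in $V'=V\cap W^\perp$ is orthogonal to $v_1,\dots,v_j$. The curvature of $L_P$ along $V'$ is therefore at most $M=\beta^2/(4j)$.

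On $V'$, define the convex function
$$\psi(u)=\min\{L_P(w+u):w\in W,\ \|w\|\le B\},$$
and let $w(u)$ attain the minimum. Holding $w(u)$ fixed gives a quadratic majorant of $\psi$, of curvature $M$, that touches it at $u$. Hence $\psi$ has an $M$-Lipschitz gradient, equal to $(I-P_W)\Pi_c\nabla L_P(w(u)+u)$. Each gradient costs one tie.

Apply (10) on the radius-$B$ ball of $V'$, starting from zero, with $N=\lfloor r/2\rfloor$. Projection onto this ball is a rescaling. The output $w(u_N)+u_N$ has training loss within $2MB^2/(N+1)^2\lesssim\beta^2B^2/(mr^2)$ of the benchmark or better. It lies in $V$, so its loss is the same under every shift.

**Lower bound.** In the instance of Appendix C.1, give total mass $\pi>0$ to the additional points $(\gamma e_i,e_i)/\sqrt2$, uniformly and with fair-coin labels. Now $\Sigma\succ0$, and $P$ is still independent of $U$.

Up to a common scale, the causal parts of the old and new points correspond to $(I-\gamma U^*)e_i$ and $(\gamma I+U^*)e_i$. Almost surely these vectors are nonzero and distinct up to sign. The label law is thus a function of $\Pi_cz$.

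Apply a shift to the old points only. On the new points, every $\theta$ has loss at least $\log2$, while $\theta^\dagger$ has loss at most $\log2+\beta^2B^2/8$ whenever $\|\theta^\dagger\|\le B$. The error is therefore at least $(1-\pi)\mathrm{Err}(\hat\theta)-\pi\beta^2B^2/8$, where $\mathrm{Err}$ refers to the original instance. Take $\pi$ to be a sufficiently small multiple of $1/(mr^2)$ and apply Appendix C.1. ∎

### E.2 Proof of Corollary 6.4

Let $\hat L$ and $\hat\Sigma$ be the empirical loss and second moment, and let $\zeta=C\sqrt{\log(2/p)/n_0}$ for a large absolute constant $C$. Symmetrization, contraction and bounded differences give, with probability at least $1-p$,
$$\sup_{\|\theta\|\le B}|\hat L(\theta)-L_P(\theta)|\le\beta B\zeta,\qquad\|\hat\Sigma-\Sigma\|_F\le\zeta.$$

Run the procedure of Appendix D.1 with the eigenvectors of $\hat\Sigma$. In the definition of $\mathcal C$, replace $\Sigma\theta=\Sigma\theta^\dagger$ by
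$$\hat L(\theta)\le\min_{\|\theta'\|\le B}\hat L(\theta')+2\beta B\zeta.$$
The set still contains $\theta^\dagger$, and each of its members has excess training loss at most $4\beta B\zeta$. Since $\sigma'\ge1/6$ on $[-1,1]$, this implies $\beta^2\|\theta_N-\theta^\dagger\|_\Sigma^2\le48\beta B\zeta$.

Inequality (11) now holds for $\hat\Sigma$, and $\|s\|_\Sigma^2\le\|s\|_{\hat\Sigma}^2+\zeta B^2$. Substituting into (12) and applying Lemma 3.3 proves the claim. ∎
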